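# A short proof of convergence for split equality mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Wang, Chang and Duan proposed an iteration for finding a solution of a monotone split equality mixed equilibrium problem that is also fixed by a pair of nonexpansive mappings in real Hilbert spaces. Their theorem states that, if such a solution exists and the parameters satisfy suitable bounds, the iteration converges weakly, and converges strongly when both mappings are semi-compact. We give a short proof of the whole theorem, including the solvability of the implicit steps. Convergence follows from one descent inequality and two one-line limits. The only results quoted are weak compactness in Hilbert space and the existence of affine minorants of convex functions. The hypothesis $|r_{n+1}-r_n|\to0$ on the resolvent parameters is not needed.

**MSC:** 47H09; 47H05; 47J25

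**Keywords:** split equality mixed equilibrium problem; monotone operator; nonexpansive mapping; weak and strong convergence

## 1 Introduction

All Hilbert spaces in this paper are real. A self-mapping $T$ of a Hilbert space $H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. We write $\operatorname{Fix}T$ for its set of fixed points.

Fix Hilbert spaces $H_1,H_2,H_3$ and nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. The split feasibility problem of Censor and Elfving [1] asks for a point of $C$ that a given bounded linear operator sends into $Q$. Moudafi [2] considered a symmetric version, the split equality problem. Given bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, it asks for $x^*\in C$ and $y^*\in Q$ with $Ax^*=By^*$.

Ma, Wang, Chang and Duan [3] replaced the two membership constraints by mixed equilibrium problems of the kind studied by Blum and Oettli [4].

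**Definition 1.1** Let $F:C\times C\to\mathbb R$ and $G:Q\times Q\to\mathbb R$ be bifunctions. Let $\phi:C\to\mathbb R\cup\{+\infty\}$ and $\varphi:Q\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. A pair $(x^*,y^*)\in\operatorname{dom}\phi\times\operatorname{dom}\varphi$ solves the *split equality mixed equilibrium problem* if

$$
\begin{aligned}
&F(x^*,x)+\phi(x)-\phi(x^*)\ge0\quad\forall x\in C,\\
&G(y^*,y)+\varphi(y)-\varphi(y^*)\ge0\quad\forall y\in Q,\qquad Ax^*=By^*.
\end{aligned}\tag{1.1}
$$

Building on the simultaneous method of Moudafi and Al-Shemas [5], Ma et al. introduced the iteration (3.1) below. Their main result [3, Theorem 3.1] gives its weak convergence for monotone data with a common solution and suitably bounded parameters, and its strong convergence under semi-compactness. Their argument treats the two variables separately. It estimates consecutive iterates and then compares consecutive resolvents, which is where the hypothesis $|r_{n+1}-r_n|\to0$ enters.

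The shortest alternative we know can be assembled from work on related iterations. One passes to $H_1\times H_2$, as in [6, 7], and derives a descent inequality, as in Tada and Takahashi [8] or, for a split viscosity scheme, Sulaver [9, Section 4]. An abstract version is the calculus of regular operators in [10, Section 2]. This route rests on four further results:

- the resolvent theorem for bifunctions [4, 11], whose existence part is usually derived from the KKM lemma;
- a closedness lemma for approximate equilibria, such as [9, Lemma 2.3], proved by weak lower semicontinuity and Minty's segment argument;
- Browder's demiclosedness principle [12];
- Opial's lemma [13].

In this paper we keep the product space and the descent inequality, and we quote none of these four results. We use only two facts about the equilibrium steps: they are monotone, and they are solvable. Solvability comes from minimizing a sum of squares on a simplex, with no KKM lemma or fixed point theorem. We then solve one extra equilibrium step *at the weak cluster point* and use its solution as a test point. This replaces the closedness lemma by a single line, so the bifunctions and their semicontinuity never enter the convergence argument. A limit of the same form handles the nonexpansive mappings.

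The individual devices are classical, and our contribution is their arrangement into a short complete proof. The operator attached to a bifunction appears in [14, 15]. The segment argument and the use of a resolvent as a test point go back to Minty [16]. That convex intersection arguments can replace the KKM lemma is the theme of Granas and Lassonde [17]. The sum of squares is the one used by Brown and von Neumann [18] for symmetric games. The argument for uniqueness of the cluster point is essentially Opial's [13].

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. We use the following textbook facts about a Hilbert space [19, Chapters 2, 3 and 9]:

- Bounded closed convex sets are weakly compact, and bounded sequences have weakly convergent subsequences.
- A proper lower semicontinuous convex function has a continuous affine minorant.

The hypotheses on a bifunction $F:C\times C\to\mathbb R$ are that, for all $x,y,z\in C$:

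- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The further condition (A5) assumed in [3] will not be used.

**Definition 2.1** A mapping $T:H\to H$ is *semi-compact* if every bounded sequence $\{s_n\}$ with $s_n-Ts_n\to0$ has a norm convergent subsequence.

**Lemma 2.2** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $F$ satisfy* (A1)-(A4). *Let $\phi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with domain $D$. For $u\in D$ put*

$$
M_{F,\phi}u=\{a\in H:\ F(u,y)+\phi(y)-\phi(u)\ge\langle a,y-u\rangle\ \ \forall y\in D\},
$$

*and put $M_{F,\phi}u=\emptyset$ for $u\notin D$. Then:*

(1) *If $a\in M_{F,\phi}u$ and $b\in M_{F,\phi}v$, then $\langle a-b,u-v\rangle\ge0$.*

(2) *For every $x\in H$ and $r>0$ there is exactly one $u$ with $(x-u)/r\in M_{F,\phi}u$.*

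*Proof* Take $y=v$ in the inequality for $a$ and $y=u$ in the inequality for $b$. Adding them and using (A2) gives (1). If $u$ and $v$ both satisfy (2), then (1) gives $-\|u-v\|^2/r\ge0$, which proves uniqueness.

For existence, let $\psi=\phi+\frac1{2r}\|\cdot-x\|^2$. For $y\in D$ set

$$
g(y,u)=F(y,u)+\psi(u)-\psi(y),\qquad K_y=\{u\in C:g(y,u)\le0\}\subseteq D.
$$

Each $K_y$ is closed and convex. It is bounded because $F(y,\cdot)+\phi$ has a continuous affine minorant, so that $g(y,\cdot)$ grows at least quadratically. Hence $K_y$ is weakly compact.

Given $y_1,\dots,y_m\in D$, let $E$ be the matrix $(g(y_i,y_j))$. By (A2), $\mu^{\top}E\mu\le0$ for every vector $\mu\ge0$. Choose a probability vector $\theta\in\mathbb R^m$ minimizing the $C^1$ function $\|(E\theta)^+\|^2$, where the positive part is taken coordinatewise, and put $\mu=(E\theta)^+$. If $\mu\ne0$, the derivative of this function at $\theta$ towards the probability vector $\nu=\mu/\sum_i\mu_i$ is

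$$
2\mu^{\top}E(\nu-\theta)=2\mu^{\top}E\nu-2\|\mu\|^2<0,
$$

contrary to minimality. So $E\theta\le0$, and by convexity of $g(y_i,\cdot)$ the point $\sum_j\theta_jy_j$ lies in every $K_{y_i}$. By compactness there is a point $u\in\bigcap_{y\in D}K_y$.

Let $y\in D$, $0<t<1$ and $y_t=u+t(y-u)\in D$. Using (A1) and (A4), then $u\in K_{y_t}$, and then the convexity of $\phi$, we get

$$
\begin{aligned}
0&\le tF(y_t,y)+(1-t)F(y_t,u)\le tF(y_t,y)+(1-t)\bigl(\psi(y_t)-\psi(u)\bigr)\\
&\le tF(y_t,y)+t(1-t)\Bigl(\phi(y)-\phi(u)+\tfrac1r\langle y-u,u-x\rangle+\tfrac t{2r}\|y-u\|^2\Bigr).
\end{aligned}
$$

Divide by $t$ and let $t\downarrow0$. By (A3), $(x-u)/r\in M_{F,\phi}u$. □

## 3 Main results

Give $H_1\times H_2$ the Hilbert norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, and define

$$
L:H_1\times H_2\to H_3,\qquad L(x,y)=Ax-By.
$$

Then $L^*h=(A^*h,-B^*h)$, so $\|L\|^2\le\|A\|^2+\|B\|^2$.

**Theorem 3.1** *Let the data be as in Definition* 1.1, *with $F$ and $G$ satisfying* (A1)-(A4). *Let $T:H_1\to H_1$ and $S:H_2\to H_2$ be nonexpansive. Suppose that the set $\Gamma$ of solutions of* (1.1) *lying in $\operatorname{Fix}T\times\operatorname{Fix}S$ is nonempty. Starting from any $(x_1,y_1)\in H_1\times H_2$, determine $u_n\in\operatorname{dom}\phi$, $v_n\in\operatorname{dom}\varphi$ and $(x_{n+1},y_{n+1})$ by*

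$$
\begin{cases}
F(u_n,u)+\phi(u)-\phi(u_n)+\frac1{r_n}\langle u-u_n,u_n-x_n\rangle\ge0&\forall u\in C,\\
G(v_n,v)+\varphi(v)-\varphi(v_n)+\frac1{r_n}\langle v-v_n,v_n-y_n\rangle\ge0&\forall v\in Q,\\
x_{n+1}=\alpha_nu_n+(1-\alpha_n)T\bigl(u_n-\rho_nA^*(Au_n-Bv_n)\bigr),\\
y_{n+1}=\alpha_nv_n+(1-\alpha_n)S\bigl(v_n+\rho_nB^*(Au_n-Bv_n)\bigr),
\end{cases}\tag{3.1}
$$

*where*

(1) *$0<\alpha\le\alpha_n\le\beta<1$ for some constants $\alpha,\beta$;*

(2) *$r_n>0$ and $\liminf_n r_n>0$;*

(3) *$\inf_n\rho_n>0$ and $\sup_n\bigl(\rho_n\|L\|^2\bigr)<2$.*

*Then the iteration is well defined, and:*

(I) *$\{(x_n,y_n)\}$ converges weakly to a point $(x^*,y^*)\in\Gamma$.*

(II) *If $T$ is semi-compact, then $x_n\to x^*$. If $S$ is semi-compact, then $y_n\to y^*$.*

*Proof* On $H_1\times H_2$ define $U(x,y)=(Tx,Sy)$ and $M(x,y)=M_{F,\phi}x\times M_{G,\varphi}y$. Then $U$ is nonexpansive, $M$ inherits both properties of Lemma 2.2 coordinatewise, and

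$$
\Gamma=\{p:\ 0\in Mp,\ Lp=0,\ Up=p\}.
$$

With $z_n=(x_n,y_n)$ and $w_n=(u_n,v_n)$, the scheme (3.1) reads

$$
a_n:=\frac{z_n-w_n}{r_n}\in Mw_n,\qquad q_n:=w_n-\rho_nL^*Lw_n,\qquad z_{n+1}=\alpha_nw_n+(1-\alpha_n)Uq_n.
$$

It is well defined by Lemma 2.2(2).

*Conclusion* (I). Let $p\in\Gamma$. Lemma 2.2(1) gives $\langle z_n-w_n,w_n-p\rangle\ge0$. Using this, $Lp=0$ and $Up=p$, and expanding squares, we find

$$
\begin{aligned}
\|w_n-p\|^2&\le\|z_n-p\|^2-\|z_n-w_n\|^2,\\
\|Uq_n-p\|^2&\le\|q_n-p\|^2\le\|w_n-p\|^2-\rho_n\bigl(2-\rho_n\|L\|^2\bigr)\|Lw_n\|^2,\\
\|z_{n+1}-p\|^2&=\alpha_n\|w_n-p\|^2+(1-\alpha_n)\|Uq_n-p\|^2-\alpha_n(1-\alpha_n)\|w_n-Uq_n\|^2.
\end{aligned}
$$

By conditions (1) and (3), there is therefore a constant $c>0$ such that

$$
\|z_{n+1}-p\|^2\le\|z_n-p\|^2-c\bigl(\|z_n-w_n\|^2+\|Lw_n\|^2+\|w_n-Uq_n\|^2\bigr).\tag{3.2}
$$

Thus $\|z_n-p\|$ converges for each $p\in\Gamma$, the sequence $\{z_n\}$ is bounded, and the three terms in parentheses tend to zero. Since $1/r_n$ and $\rho_n\|L^*\|$ are bounded,

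$$
a_n\to0,\quad Lw_n\to0,\quad z_n-w_n\to0,\quad w_n-q_n\to0,\quad q_n-Uq_n\to0.\tag{3.3}
$$

Now let $p$ be any weak cluster point of $\{z_n\}$. By (3.3), $w_n$, $q_n$ and $Uq_n$ all converge weakly to $p$ along one subsequence, and hence $Lp=0$. By Lemma 2.2(2) there is a point $p'$ with $p-p'\in Mp'$. Along the subsequence, monotonicity of $M$ and nonexpansiveness of $U$ give

$$
0\le\bigl\langle a_n-(p-p'),\,w_n-p'\bigr\rangle\longrightarrow-\|p-p'\|^2,
$$

$$
\begin{aligned}
0&\le\|q_n-p\|^2-\|Uq_n-Up\|^2\\
&=\bigl\langle (q_n-Uq_n)-(p-Up),\,q_n+Uq_n-p-Up\bigr\rangle\longrightarrow-\|p-Up\|^2.
\end{aligned}
$$

Both limits hold because the first factor converges in norm and the second converges weakly. Hence $p'=p$, so that $0\in Mp$, and $Up=p$. This shows that $p\in\Gamma$.

If $p$ and $\bar p$ are two weak cluster points, both lie in $\Gamma$. Therefore

$$
2\langle z_n,p-\bar p\rangle=\|z_n-\bar p\|^2-\|z_n-p\|^2+\|p\|^2-\|\bar p\|^2
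$$

converges. Its limit equals both $2\langle p,p-\bar p\rangle$ and $2\langle\bar p,p-\bar p\rangle$, so $p=\bar p$. The bounded sequence $\{z_n\}$ thus converges weakly to a point $(x^*,y^*)\in\Gamma$.

*Conclusion* (II). Let $s_n$ be the first coordinate of $q_n$. By (3.3), $s_n-Ts_n\to0$ and $x_n-s_n\to0$, so $s_n\rightharpoonup x^*$. If $T$ is semi-compact, every subsequence of $\{s_n\}$ has a norm convergent subsequence, whose limit must be $x^*$. Hence $s_n\to x^*$ and $x_n\to x^*$. The same argument applies to $S$ and the second coordinate. □

**Remark 3.2** Theorem 3.1 contains [3, Theorem 3.1]. There the set $\Gamma$ is written $F(T)\cap F(S)\cap SEMEP(F,G,\phi,\varphi)$, and the step sizes satisfy $\varepsilon<\rho_n<2/\lambda-\varepsilon$ for some $\varepsilon>0$. Here $\lambda$ is the sum of the spectral radii of $A^*A$ and $B^*B$, that is, $\lambda=\|A\|^2+\|B\|^2\ge\|L\|^2$. If $\lambda>0$, then $\rho_n\|L\|^2\le2-\varepsilon\lambda$, and if $\lambda=0$, then $L=0$. In both cases condition (3) holds. The remaining hypotheses are among those of [3].

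The choice $\phi=0$, $\varphi=0$ in Theorem 3.1 covers the split equality equilibrium problem. The choice $B=I$ gives $\|L\|^2\le1+\|A\|^2$ and yields the following result for the split mixed equilibrium problem.

**Corollary 3.3** *In Theorem* 3.1, *let $H_3=H_2$ and $B=I$, and replace condition* (3) *by*

$$
0<\inf_n\rho_n\le\sup_n\rho_n<\frac2{1+\|A\|^2}.
$$

*Then* (I) *and* (II) *hold, and $y^*=Ax^*$.*

**Remark 3.4** This bound cannot be replaced by the bounds $1/\|A\|^2$ or $2/\|A\|^2$ printed in [3, Corollaries 3.3, 4.2 and 4.4]. Take all spaces and sets equal to $\mathbb R$, with $F,G,\phi,\varphi$ zero and $T=S=I$. Let $Ax=x/2$, $\alpha_n=1/3$ and $\rho_n=3<1/\|A\|^2$. Then $d_n=Ax_n-y_n$ satisfies $d_{n+1}=-\frac32d_n$, so the iteration diverges unless $d_1=0$. The main theorem of [3] is not affected.

## 4 Applications

The two applications considered in [3] follow by specializing $F$ and $G$. In this section $A,B,\phi,\varphi,T,S$ and the parameters are as in Theorem 3.1.

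### 4.1 Split equality mixed variational inequalities

Given $B_1:C\to H_1$ and $B_2:Q\to H_2$, we seek $(x^*,y^*)\in\operatorname{dom}\phi\times\operatorname{dom}\varphi$ with

$$
\begin{aligned}
&\langle B_1x^*,x-x^*\rangle+\phi(x)-\phi(x^*)\ge0\quad\forall x\in C,\\
&\langle B_2y^*,y-y^*\rangle+\varphi(y)-\varphi(y^*)\ge0\quad\forall y\in Q,\qquad Ax^*=By^*.
\end{aligned}\tag{4.1}
$$

**Theorem 4.1** *Let $B_1$ and $B_2$ be monotone and continuous, for example inverse strongly monotone. Suppose that* (4.1) *has a solution in $\operatorname{Fix}T\times\operatorname{Fix}S$. Then* (3.1), *with $F(x,y)=\langle B_1x,y-x\rangle$ and $G(x,y)=\langle B_2x,y-x\rangle$, converges weakly to such a solution. The convergence is strong if $T$ and $S$ are semi-compact.*

*Proof* Conditions (A1) and (A4) are immediate, (A2) is monotonicity, and (A3) follows from continuity. Theorem 3.1 applies. □

### 4.2 Split equality convex minimization

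Here we seek

$$
x^*\in\operatorname*{argmin}_{C}\phi,\qquad y^*\in\operatorname*{argmin}_{Q}\varphi,\qquad Ax^*=By^*.\tag{4.2}
$$

**Theorem 4.2** *Suppose that* (4.2) *has a solution in $\operatorname{Fix}T\times\operatorname{Fix}S$. Then* (3.1), *with $F=0$ and $G=0$, converges weakly to such a solution. The convergence is strong if $T$ and $S$ are semi-compact.*

*Proof* Take $B_1=0$ and $B_2=0$ in Theorem 4.1. □

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Moudafi, A: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. **79**, 117-121 (2013)
3. Ma, Z, Wang, L, Chang, SS, Duan, W: Convergence theorems for split equality mixed equilibrium problems with applications. Fixed Point Theory Appl. **2015**, Article ID 31 (2015)
4. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
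5. Moudafi, A, Al-Shemas, E: Simultaneous iterative methods for split equality problems. Trans. Math. Program. Appl. **1**(2), 1-11 (2013)
6. Chen, R, Wang, J, Zhang, H: General split equality problems in Hilbert spaces. Fixed Point Theory Appl. **2014**, Article ID 35 (2014)
7. Xu, HK, Cegielski, A: The Landweber operator approach to the split equality problem. SIAM J. Optim. **31**, 626-652 (2021)
8. Tada, A, Takahashi, W: Weak and strong convergence theorems for a nonexpansive mapping and an equilibrium problem. J. Optim. Theory Appl. **133**, 359-370 (2007)
9. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
10. Cegielski, A, Reich, S, Zalas, R: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450 (2018)
11. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
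12. Browder, FE: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Am. Math. Soc. **74**, 660-665 (1968)
13. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
14. Aoyama, K, Kimura, Y, Takahashi, W: Maximal monotone operators and maximal monotone functions for equilibrium problems. J. Convex Anal. **15**, 395-409 (2008)
15. Boţ, RI, Grad, SM: Approaching the maximal monotonicity of bifunctions via representative functions. arXiv:1105.5550 (2011)
16. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
17. Granas, A, Lassonde, M: Some elementary general principles of convex analysis. Topol. Methods Nonlinear Anal. **5**, 23-37 (1995)
18. Brown, GW, von Neumann, J: Solutions of games by differential equations. In: Contributions to the Theory of Games I. Annals of Mathematics Studies, vol. 24, pp. 73-79. Princeton University Press, Princeton (1950)
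19. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
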